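# Unstable volume fractions in nonconvex polynomial variational problems in three and more dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Young-measure relaxation of the scalar functional $\int_\Omega\varphi_1(\nabla u)+\alpha(x)(u-g(x))^2\,\mathrm dx$, with $\varphi_1$ a coercive polynomial and $\alpha>0$. The displacement and the stress depend Lipschitz continuously on $g$. We show that, for $n\ge3$, the Young measure need not depend continuously on $g$ in the $L^1$-sense. Our assumption is that $n$ phases of $\varphi_1$ coexist along a closed, suitably twisted curve of stresses, which holds for a nonempty open set of sextics on $\mathbb R^3$. For each such $\varphi_1$ we construct a polyhedral domain and $C^\infty$ data with a $C^\infty$ solution, such that replacing $g$ by $g+\varepsilon h$, with $h$ smooth, changes the gradient and the volume fractions by a fixed amount for all small $\varepsilon>0$. Hence no bound on the data determines a number of finite elements sufficient to resolve the volume fractions, even on adaptive meshes. For $n\ge4$, the best element-wise constant approximation can converge arbitrarily slowly for a single $C^\infty$ datum. The proof embeds a chaotic attractor into the characteristic flow of the relaxed Euler–Lagrange equation.

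**Key Words.** Relaxed variational problems, Young measures, volume fractions, method of moments, ill-posedness, Plykin attractor.

**AMS Subject Classification:** 49J45, 49K40, 49N60, 65N30, 37D45.

## 1 INTRODUCTION

When minimizing sequences of a nonconvex variational problem oscillate, their limit is described by a Young measure, cf. [18]. Its atoms are the phases present at a given point and its weights are their volume fractions. Computing these is the main reason to discretize the relaxed problem in terms of measures, either directly [6] or, for polynomial energies, through algebraic moments, as done by Meziat, Roubíček and Patiño [13]. The convergence theory of these methods is weak*, so it concerns spatial averages. The computed volume fractions, however, are read element by element, cf. [13, Figures 1 and 2]. We ask whether such local information is determined by the data in a stable way.

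We consider the additively coupled problem

$$(\mathscr P)\qquad\begin{cases}\text{Minimize}&\displaystyle\int_\Omega\varphi_1(\nabla u(x))+\alpha(x)\big(u(x)-g(x)\big)^2\,\mathrm dx,\\ \text{subject to}&u\in W^{1,p}(\Omega),\quad u|_{\partial\Omega}=u_{\mathrm D}.\end{cases}$$

Here $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain, $\alpha,g\in L^\infty(\Omega)$ with $\operatorname{ess\,inf}\alpha>0$, and $\varphi_1$ is a polynomial of degree $p\geq2$ such that, with $c_1,c_2>0$,

$$c_1|s|^p-c_2\le\varphi_1(s)\le c_2(1+|s|^p).\tag{1.1}$$

This is a favorable setting. The density $\varphi_1$ does not depend on $x$, and the lower-order term is uniformly convex, as in the benchmark of [13].

The displacement and the stress are well understood. We refer to [5] for uniqueness and error estimates, to [4] for Sobolev regularity of the stress, and to [7, 8] for recent discretizations. Much less is known about $\nabla u$, which is the first moment of the Young measure. Nicolaides and Walkington [15] proved strong convergence of discrete gradients for $n=1$. For $n\ge2$, strong convergence was obtained for stabilized schemes under additional smoothness assumptions on the solution [2, 3]. Examples such as Mooney's [14] show that gradients of minimizers of degenerate convex functionals can be discontinuous. They do not exclude estimates in $BV$ or in fractional Sobolev spaces.

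We prove that, for a class of polynomials in dimension $n\ge3$, there is no a priori estimate that gives strong compactness of $\nabla u$, however smooth the data are. The map $g\mapsto\nabla u$ can be discontinuous from $C^\infty$ to $L^1$, along a straight line of data and at a smooth solution. To our knowledge this phenomenon is new for $(\mathscr P)$. It resembles the discontinuity of rearrangement in $W^{1,p}$ found by Almgren and Lieb [1], but its cause is different. The planar case remains open.

The mechanism is as follows. Where $n$ phases coexist, the Hessian of the convexified energy has rank one, so perturbations propagate along the orbits of a vector field. The lower-order term damps their amplitude exponentially. A chaotic flow can shorten their wavelength at a larger exponential rate, and then their gradient grows. Loss of regularity caused by such competing rates is known for linear degenerate equations [12] and for invariant graphs [10]. We also use the graph transform [9] and the attractors of Smale [19] and Plykin [17]. What must be shown is that this dynamics occurs in a fixed autonomous energy with $\alpha>0$, and that the oscillations survive in the nonlinear problem.

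Section 2 recalls the relaxation and the quantities that are stable. Section 3 states and proves the main results, Theorems 3.2 and 3.4. Section 4 gives explicit polynomials to which they apply. The planar attractor is constructed in the Appendix.

## 2 RELAXATION OF $(\mathscr P)$ AND ITS STABLE QUANTITIES

Let $W$ be the convex envelope of $\varphi_1$ and $W^*$ its Legendre conjugate. The convexified problem

$$(\mathscr{CP})\qquad\begin{cases}\text{Minimize}&\Phi_c(u):=\displaystyle\int_\Omega W(\nabla u)+\alpha(u-g)^2\,\mathrm dx,\\ \text{subject to}&u\in W^{1,p}(\Omega),\quad u|_{\partial\Omega}=u_{\mathrm D},\end{cases}$$

has exactly one solution $u$. The solutions of the Young-measure relaxation are the couples $(u,\nu)$ with

$$\int_{\mathbb R^n}s\,\nu_x(\mathrm ds)=\nabla u(x),\qquad\int_{\mathbb R^n}\varphi_1(s)\,\nu_x(\mathrm ds)=W(\nabla u(x))\tag{2.1}$$

for a.a. $x\in\Omega$, cf. [13, Proposition 3.4]. We write

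$$\mathcal D(s,\sigma):=W(s)+W^*(\sigma)-\sigma\cdot s\ge0 .$$

By coercivity, every $s$ is a convex combination $\sum\lambda_is_i$ with $W(s)=\sum\lambda_i\varphi_1(s_i)$ and $\sum\lambda_i|s_i|^p\le C(1+|s|^p)$. Shifting all $s_i$ by $\pm z$ with $|z|\le1$ gives

$$0\le W(s+z)+W(s-z)-2W(s)\le C(1+|s|)^{p-2}|z|^2 .$$

Hence $W\in C^1$ and $|D^2W(s)|\le C(1+|s|)^{p-2}$ a.e. One gradient step for the nonnegative function $\mathcal D(\cdot,DW(s'))$ then yields

$$|DW(s)-DW(s')|^2\le C(1+|s|+|s'|)^{p-2}\,\mathcal D(s,DW(s')).\tag{2.2}$$

The solution $u$ is characterized by the equation $\operatorname{div}\sigma=2\alpha(u-g)$ for the *stress* $\sigma:=DW(\nabla u)$. The following facts are standard, cf. [5] for estimates of type (ii).

**Proposition 2.1.** *Let $u$ solve $(\mathscr{CP})$.*

(i) *If $b\in W^{1,p}(\Omega)$, $b\ge u_{\mathrm D}$ on $\partial\Omega$, and $\operatorname{div}DW(\nabla b)\le2\alpha(b-g)$ weakly, then $u\le b$. The same holds with all inequalities reversed.*

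(ii) *If $u'$ and $\sigma'$ correspond to another datum $g'$, and $g,g'$ range over a bounded set of $L^\infty(\Omega)$, then $\|u'-u\|_{L^\infty}\le\|g'-g\|_{L^\infty}$ and*

$$\|\sigma'-\sigma\|_{L^{p/(p-1)}}^2+\int_\Omega\mathcal D(\nabla u',\sigma)\,\mathrm dx\le C\|g'-g\|^2_{L^2}.$$

(iii) *For every admissible $\tilde u$ and every Lipschitz vector field $\tilde\sigma$,*

$$\|u-\tilde u\|_{L^2}^2\le C\int_\Omega\mathcal D(\nabla\tilde u,\tilde\sigma)+\big|\operatorname{div}\tilde\sigma-2\alpha(\tilde u-g)\big|^2\,\mathrm dx .$$

*Proof.* For (i), test by $(u-b)^+$ and use monotonicity of $DW$. The first estimate in (ii) follows from (i) by adding constants to $u$. For the second, test the difference of the two equations by $u'-u$, use $\mathcal D(\nabla u',\sigma)\le(\sigma'-\sigma)\cdot\nabla(u'-u)$, and apply (2.2) and Hölder's inequality. For (iii), Fenchel's inequality and integration by parts give

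$$0\ge\Phi_c(u)-\Phi_c(\tilde u)\ge\int_\Omega\alpha(u-\tilde u)^2+\big(2\alpha(\tilde u-g)-\operatorname{div}\tilde\sigma\big)(u-\tilde u)-\mathcal D(\nabla\tilde u,\tilde\sigma)\,\mathrm dx,$$

and Young's inequality concludes the proof. □

## 3 POLYNOMIAL NONLINEARITIES WITH A COEXISTENCE LOOP

### 3.1 The main results

**Definition 3.1.** A *coexistence loop* of $\varphi_1$ is a smooth embedding $\gamma:\mathbb R/\mathbb Z\to\mathbb R^n$ such that, for each $q$, the function $s\mapsto\varphi_1(s)-\gamma(q)\cdot s$ has exactly $n$ global minimizers $s_1(q),\dots,s_n(q)$, these are affinely independent, and $D^2\varphi_1(s_i(q))\succ0$. The loop is *twisted* if the curve $(\gamma,W^*\circ\gamma)$ lies in no affine hyperplane of $\mathbb R^{n+1}$.

For $n=3$, a coexistence loop is a closed triple line in the phase diagram of $\varphi_1$.

**Theorem 3.2.** *Let $n\ge3$, and let the polynomial $\varphi_1$ satisfy* (1.1) *and have a twisted coexistence loop. Then there are a polyhedral Lipschitz domain $\Omega$ and functions $\alpha,g,h,u_{\mathrm D}\in C^\infty(\bar\Omega)$, $\alpha>0$, with the following properties. Let $(u_\varepsilon,\nu_\varepsilon)$ be any relaxed solution for the datum $g+\varepsilon h$, and let $\sigma_\varepsilon$ be its stress.*

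(i) *The function $u_0$ is smooth. The measure $\nu_0$ is unique, and it has $n$ atoms and positive weights that are locally smooth functions of $x$.*

(ii) *The displacement, the stress and the phases are stable:*

$$\|u_\varepsilon-u_0\|_{L^\infty}^2+\|\sigma_\varepsilon-\sigma_0\|^2_{L^{p/(p-1)}}+\int_\Omega\int_{\mathbb R^n}\operatorname{dist}(s,\operatorname{supp}\nu_{0,x})^2\,\nu_{\varepsilon,x}(\mathrm ds)\,\mathrm dx=O(\varepsilon^2).$$

(iii) *The gradient and the volume fractions are not stable:*

$$c_0:=\liminf_{\varepsilon\searrow0}\|\nabla u_\varepsilon-\nabla u_0\|_{L^1(\Omega)}>0,\qquad\liminf_{\varepsilon\searrow0}\int_\Omega\sum_{i=1}^n|\lambda_{i,\varepsilon}-\lambda_{i,0}|\,\mathrm dx>0 .$$

*Here $\lambda_{i,\varepsilon}(x)$ is the $\nu_{\varepsilon,x}$-mass of the points nearest to the $i$-th atom of $\nu_{0,x}$, with ties broken measurably.*

To state the numerical consequences, let $e_K(f)$ be the infimum of $\|f-f_K\|_{L^1(\Omega)}$ over all $f_K$ that are element-wise constant on some triangulation of $\Omega$ with at most $K$ simplices. No shape regularity is required.

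**Corollary 3.3.** *In Theorem 3.2, the family $\{\nabla u_\varepsilon\}_{0<\varepsilon\le1}$ is not bounded in any Banach space compactly embedded into $L^1(\Omega;\mathbb R^n)$. Moreover,*

$$\liminf_{\varepsilon\searrow0}e_K(\nabla u_\varepsilon)\ge c_0/2\qquad\text{for every }K.$$

**Theorem 3.4.** *Let the assumptions of Theorem 3.2 hold with $n\ge4$. Then $\Omega$, $\alpha$ and $u_{\mathrm D}$ can be chosen so that, for every sequence $b_K\to0$, there is $g^*\in C^\infty(\bar\Omega)$ whose solution $u^*$ satisfies $e_K(\nabla u^*)\ge b_K$ for all large $K$.*

For $b_K=1/\log K$, this gradient belongs to no space $W^{t,1}$ with $t>0$, and in particular not to $BV$.

We first describe $W$ near the coexisting phases. Near a point of $\gamma$, the implicit-function theorem represents $W^*$ as the maximum of $n$ analytic functions $\psi_i$. On $\gamma$ they satisfy $\nabla\psi_i=s_i$ and $D^2\psi_i=D^2\varphi_1(s_i)^{-1}$. By affine independence, $\{\psi_1=\dots=\psi_n\}$ is an analytic curve, so we may parametrize $\gamma$ analytically. Put

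$$\tau:=\gamma',\qquad\beta:=(W^*\circ\gamma)',\qquad v:=(\tau,\beta).$$

Then $\int_0^1v\,\mathrm dq=0$. By twistedness and analyticity, *the values of $v$ on any interval span $\mathbb R^{n+1}$.*

Since $\beta=\tau\cdot s_i$, the relative interior $F(q)$ of $\operatorname{conv}\{s_i(q)\}$ is an open subset of the hyperplane $\{\tau(q)\cdot s=\beta(q)\}$. Further, $\beta'-\tau'\cdot s_i=\tau\cdot D^2\psi_i\,\tau>0$, whence

$$\beta'(q)-\tau'(q)\cdot s>0\qquad\text{for }s\in F(q).\tag{3.1}$$

On $F(q)$ we have $W(s)=\gamma(q)\cdot s-W^*(\gamma(q))$ and $DW=\gamma(q)$. The sets $F(q)$ are therefore disjoint. By (3.1), their union $\mathcal R$ is open, and the map $\hat q:\mathcal R\to\mathbb R/\mathbb Z$ given by $s\in F(\hat q(s))$ is smooth. Taylor's formula in $q$ and (3.1) give

$$\mathcal D(s,\gamma(q))\le C\,|\tau(q)\cdot s-\beta(q)|^2\tag{3.2}$$

for $s$ in a compact subset of $\mathcal R$ and $q$ close to $\hat q(s)$.

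To a smooth function $u_0$ with $\nabla u_0\in\mathcal R$ we associate

$$q_0:=\hat q(\nabla u_0),\qquad X:=\tau(q_0),\qquad Y:=\tau'(q_0),\qquad a:=\beta'(q_0)-Y\cdot\nabla u_0>0 .$$

We denote the flow of $X$ by $X^t$.

### 3.2 A smooth function with a prescribed return map

Let $D=D'\times[-1,1]^{n-3}$, where $D'\subset\mathbb R^2$ is a closed disc.

**Lemma 3.5.** *There is $C_0$, depending only on $\varphi_1$ and $\gamma$, with the following property. Let $T$ be a diffeomorphism of $\mathbb R^{n-1}$, smoothly isotopic to the identity, with $T(D)=D$. Then there are a smooth function $u_0$ on an open subset of $\mathbb R^n$ with $\nabla u_0\in\mathcal R$, and an embedding $\iota:D\to\mathbb R^n$ transversal to $X$, such that:*

(i) *The orbit of $\iota(\xi)$ first returns to $\iota(D)$ at $\iota(T\xi)$, after a time $t_*(\xi)$ that depends smoothly on $\xi$.*

(ii) *If $J(t,\xi)>0$ is the Jacobian of $(t,\xi)\mapsto X^t(\iota(\xi))$, then*

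$$S(\xi):=\int_0^{t_*(\xi)}\frac{a(X^t(\iota(\xi)))}{J(t,\xi)}\,\mathrm dt\qquad\text{satisfies}\qquad\max_DS\le C_0\min_DS.$$

*Proof.* We build the graph of $u_0$ from curves tangent to the vectors $v(q)$. Let $\Pi:\mathbb R^{n+1}\to\mathbb R^n$ omit the last coordinate.

*Step 1: a moving frame.* Let $\bar s(q)$ be the barycenter of $F(q)$ and $\mathsf n:=(-\bar s,1)$. Then $\mathsf n\cdot v=0$, and $\mathsf n'\cdot v<0$ by (3.1). The linear equation

$$e'=-\frac{\mathsf n''\cdot e}{\mathsf n'\cdot v}\,v$$

preserves the conditions $\mathsf n\cdot e=\mathsf n'\cdot e=0$. It thus provides isomorphisms $E(q):\mathbb R^{n-1}\to\{\mathsf n(q),\mathsf n'(q)\}^\perp$, $q\in\mathbb R$, such that $E'(q)\zeta$ is always parallel to $v(q)$. The vector $v$ and the columns of $E$ form a basis of $\mathsf n^\perp$, and $\Pi$ is injective on $\mathsf n^\perp$. By periodicity and continuity, $E(q+1)=E(q)A$ for a constant matrix $A$ with $\det A>0$.

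*Step 2: preliminary choices.* Fix a small $\delta_1>0$ and a nonzero $\bar q\in C_c^\infty(0,1)$ with $|\bar q|\le\delta_1/2$. By the spanning property, there is $b\in C_c^\infty((0,1);\mathbb R^{n-1})$ such that

$$V(t):=\int_0^tv(\bar q(t'))\otimes b(t')\,\mathrm dt'\qquad\text{satisfies}\qquad V(1)=E(1).$$

Then fix a small $\delta_0>0$. None of these choices depends on $T$ or $D$.

The map $A^{-1}T$ is isotopic to the identity. We cut off the vector field generating this isotopy far from the trajectories of $D$, and subdivide the time interval. This gives compactly supported diffeomorphisms $f_1,\dots,f_M$ with

$$|Df_i-I|\le\delta_0,\qquad f_M\circ\dots\circ f_1=A^{-1}T\ \text{ on }D.$$

Let the ball $\{|\zeta|<R\}$ contain $D$ and all their supports.

*Step 3: a closed tube.* Let $0<\ell\le\delta_1/(4M)$ and $t_i:=1-(M-i)\ell$. Choose a smooth function $q(t)$ with $q(t+1)=q(t)+1$, $|q(t)-t|\le\delta_1$, $q(t)=t$ on $[\frac14,\frac12]$, and

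$$q(t)=1+\bar q\big((t-t_{i-1})/\ell\big)\qquad\text{on }[t_{i-1},t_i],\quad i=1,\dots,M.$$

Then $\int_0^1v(q(t))\,\mathrm dt=O(\delta_1)$. By the spanning property on $[\frac14,\frac12]$, there is a smooth periodic $\varsigma=1+O(\delta_1)$ with $\int_0^1\varsigma(t)v(q(t))\,\mathrm dt=0$. Define

$$Z_0(t,\zeta):=\int_0^t\varsigma(t')v(q(t'))\,\mathrm dt'+E(q(t))\zeta ,$$

so that $Z_0(t+1,\zeta)=Z_0(t,A\zeta)$.

The closed curve $\Pi Z_0(\cdot,0)$ is $C^1$-close to a translate of $\gamma$, hence embedded if $\delta_1$ is small. For small $\zeta$, the vector $\partial_tZ_0$ is a positive multiple of $v(q(t))$, and the tangent space is $\mathsf n(q(t))^\perp$. Thus $Z_0$ parametrizes the graph of a smooth function over a tubular neighborhood of the closed curve. Its gradient is $\bar s(q(t))$.

*Step 4: inserting the maps $f_i$.* For small $r>0$, put $f_i^r(\zeta):=rf_i(\zeta/r)$. On the block $[t_{i-1},t_i]\times\{|\zeta|\le Rr\}$, replace $Z_0$ by

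$$Z(t,\zeta):=Z_0(t,\zeta)+V\big((t-t_{i-1})/\ell\big)\big(f_i^r(\zeta)-\zeta\big).$$

Then

$$\partial_tZ=\big(\varsigma+o(1)\big)v(q(t))\quad\text{as }r\to0,\qquad\partial_\zeta Z=E(q(t))+O(\delta_0).$$

Hence $\Pi Z$ is a local diffeomorphism with the same orientation as $\Pi Z_0$. The tangent space of $Z$ contains $v(q(t))$ and is close to $\mathsf n(q(t))^\perp$. Its slope $s$ therefore satisfies $\tau(q(t))\cdot s=\beta(q(t))$ and $|s-\bar s(q(t))|=O(\delta_0)$, so $s\in F(q(t))$.

We have $Z=Z_0$ near $t=t_{i-1}$ and near $|\zeta|=Rr$, while $Z(t,\zeta)=Z_0(t,f_i^r(\zeta))$ near $t=t_i$. By the mapping degree, $\Pi Z$ maps the block bijectively onto its image under $\Pi Z_0$. The modified hypersurface is thus the graph of a smooth function $u_0$ with $\nabla u_0\in\mathcal R$, and the projected $t$-curves are orbits of $X$. With $\iota(\xi):=\Pi Z_0(0,r\xi)$, the return map is $A\circ f_M\circ\dots\circ f_1=T$. This proves (i).

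For $0\le t\le t_0$, the Jacobian $J$ equals $r^{n-1}|\det(\tau,\Pi E)|(q(t))$. For small $r$, this part of the orbit contributes to $r^{n-1}S(\xi)$ an amount between two positive constants that depend only on $\varphi_1$ and $\gamma$. On the blocks, $r^{1-n}J$ is bounded below independently of $\ell$ and $r$, and the total travel time is $O(M\ell)$. We choose $\ell$ so small that the blocks contribute at most $1$, and choose $r$ afterwards. This proves (ii). □

### 3.3 The data

Apply Lemma A.1 with the constant $C_0$. It provides discs $D_1'\subset\operatorname{int}D'$, a map $T$, functions $\theta$ and $H$, a set $U$, a field of norms $\|\cdot\|$, and numbers $\Lambda$, $\theta_0=\Lambda^{-1/4}$ and $\mu=\theta_0\Lambda$.

If $n>3$, write $\xi=(\xi',\xi'')\in\mathbb R^2\times\mathbb R^{n-3}$. We then replace $T$ by $T\times\mathrm{id}$, the norm by $\max\{\|\mathrm d\xi'\|,|\mathrm d\xi''|\}$, and $H$ by $H(\xi')\chi(\xi'')$. Here $\chi$ is any smooth function with values in $[0,1]$, supported in $[-\frac12,\frac12]^{n-3}$, and equal to $1$ on some nonempty open set. If $n=3$, the variable $\xi''$ and the factor $\chi$ are absent. The set $D_1:=D_1'\times\operatorname{supp}\chi$ is $T$-invariant and contains $\operatorname{supp}H$.

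Let $u_0$ be given by Lemma 3.5. The orbits through $\iota(D)$ form a compact invariant solid torus $\mathcal U$. Cutting it along $\iota(D)$, we use the coordinates $(t,\xi)\mapsto X^t(\iota(\xi))$, $0\le t\le t_*(\xi)$.

**Lemma 3.6.** *There is a smooth $\rho>0$ on $\mathcal U$ such that*

$$\operatorname{div}(\rho X)+a\rho^2>0,\qquad\exp\Big(-\int_0^{t_*(\xi)}a\rho\,\mathrm dt\Big)=\theta(\xi).\tag{3.3}$$

*Proof.* For $y=1/\rho$ the inequality is linear, namely $\partial_ty<y\operatorname{div}X+a$. Put

$$y(t,\xi):=\frac{J(t,\xi)}2\Big(\frac{S(\xi)}{\theta(\xi)^{-1/2}-1}+\int_0^t\frac aJ\,\mathrm dt'\Big).$$

Since $\partial_tJ=J\operatorname{div}X$, we have

$$\partial_ty=y\operatorname{div}X+\frac a2,\qquad\int_0^{t_*}\frac ay\,\mathrm dt=-\log\theta.$$

Moreover, $J(t_*(\xi),\xi)=J(0,T\xi)\det DT(\xi)$. Lemma 3.5(ii) and (A.2) therefore give

$$y(0,T\xi)\le\frac{J(0,T\xi)\det DT(\xi)\,S(T\xi)}{2C_0}\le\frac{J(t_*(\xi),\xi)\,S(\xi)}2\le y(t_*(\xi),\xi).$$

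So $y$ can only jump downwards at the cut. Along complete orbits, $\partial_ty\le y\operatorname{div}X+a/2$ holds in distributions.

Mollify $y$ along the flow with a nonnegative kernel of width $\delta$. By transversality, the result $y_\delta$ is smooth on $\mathcal U$. It satisfies, uniformly,

$$\partial_ty_\delta\le y_\delta\operatorname{div}X+\frac a2+O(\delta),\qquad\int_0^{t_*}\frac a{y_\delta}\,\mathrm dt=-\log\theta+O(\delta).$$

To restore the integral exactly, add to $1/y_\delta$ a fixed bump function of $t$, supported away from the cut, times a smooth function of $\xi$ of size $O(\delta)$. For small $\delta$, positivity and the strict inequality persist. □

Fix $t_\circ>0$ with $4t_\circ<\min t_*$. Let $\varpi\in C_c^\infty(2t_\circ,3t_\circ)$ be nonnegative with integral $1$. Define

$$\tilde h(t,\xi):=\frac{\varpi(t)H(\xi)}{a}\exp\Big(\int_0^ta\rho\,\mathrm dt'\Big),$$

and then define $\alpha$, $h$ and $g$ by

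$$2\alpha:=\operatorname{div}(\rho X)+a\rho^2,\qquad2\alpha h:=\operatorname{div}(\tilde hX)+a\rho\tilde h,\qquad2\alpha(u_0-g):=\operatorname{div}\gamma(q_0).\tag{3.4}$$

Let $\Omega$ be a polyhedral Lipschitz domain with $\bar\Omega\subset\operatorname{int}\mathcal U$ that contains the orbits through $\iota(D_1'\times[-\frac12,\frac12]^{n-3})$. Put $u_{\mathrm D}:=u_0$.

All data are smooth, $\alpha>0$, and only $h$ depends on $\chi$. By (3.4), $u_0$ solves $(\mathscr{CP})$ with stress $\sigma_0=\gamma(q_0)$. By (2.1), $\nu_{0,x}$ is supported on the points $s_i(q_0(x))$. Its weights are the barycentric coordinates of $\nabla u_0(x)\in F(q_0(x))$. This proves Theorem 3.2(i).

### 3.4 Approximate solutions of the perturbed problem

Let $\eta>0$ be small. For $0<\varepsilon\ll\eta$, let $N$ be the largest integer with $\varepsilon\mu^N\le\eta$. Since $\mu=\theta_0^{-3}$,

$$\varepsilon\mu^N>\eta/\mu,\qquad\varepsilon\le\eta\,\theta_0^{3N}.\tag{3.5}$$

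From now on, constants may depend on all the data, but not on $\varepsilon$, $\eta$ or the indices $i,j,k,N$.

We seek an approximate solution $u_0+w$ whose stress is $\gamma(q_0+\rho w-\varepsilon\tilde h)$. This leads to the first-order operator

$$\mathcal H(w):=\big(X+(\rho w-\varepsilon\tilde h)Y\big)\cdot\nabla w-a(\rho w-\varepsilon\tilde h).$$

Its characteristic system is

$$\dot x=X+(\rho w-\varepsilon\tilde h)Y,\qquad\dot w=a(\rho w-\varepsilon\tilde h).\tag{3.6}$$

Let $(\xi,w)\mapsto(\xi^+,w^+)$ be the return map of (3.6) to the section. Linearizing at $w=\varepsilon=0$ and using (3.3) and the definition of $\tilde h$, we obtain

$$\xi^+=T\xi+R_1(\xi,w,\varepsilon),\qquad w=\theta(\xi)w^++\varepsilon H(\xi)+R_2(\xi,w,\varepsilon).$$

The functions $R_1,R_2$ are smooth for $\xi$ near $D_1$ and small $(w,\varepsilon)$. At $(w,\varepsilon)=0$, $R_1$ vanishes to first order and $R_2$ to second order. Both vanish when $w=0$ and $\xi\notin D_1$.

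*Step 1: graph transform.* Starting with $w_0=0$, define functions $w_j$ on $D$, vanishing outside $D_1$, by

$$\begin{aligned}w_{j+1}(\xi)&=\theta(\xi)\,w_j(G_j(\xi))+\varepsilon H(\xi)+R_2(\xi,w_{j+1}(\xi),\varepsilon),\\ G_j(\xi)&:=T\xi+R_1(\xi,w_{j+1}(\xi),\varepsilon).\end{aligned}\tag{3.7}$$

Let $L_j$ be the supremum of the dual norm of $\mathrm dw_j$. Suppose that $|w_j|\le2\varepsilon$ and $L_j$ is small. Then (3.7) is a fixed-point equation for a contraction of $[-2\varepsilon,2\varepsilon]$ with constant $C(L_j+\varepsilon)$. It thus defines a smooth $w_{j+1}$.

We differentiate (3.7), using $\theta\|DT\|\le\mu$ and the Lipschitz continuity of the norms. We also subtract two consecutive equations (3.7). This gives

$$\begin{aligned}L_{j+1}&\le\big(1+C(L_j+\varepsilon)\big)\mu L_j+C\varepsilon,\\ \|w_{j+1}-w_j\|_\infty&\le\big(1+C(L_j+\varepsilon)\big)\theta_0\|w_j-w_{j-1}\|_\infty .\end{aligned}$$

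The first inequality implies $L_j\le C\varepsilon\mu^j\exp\big(C\sum_{i<j}(L_i+\varepsilon)\big)$. For small $\eta$, induction shows that the construction continues up to $j=N+1$, with

$$L_j\le C\varepsilon\mu^j,\qquad\sum_{j\le N+1}(L_j+\varepsilon)\le C\eta,\qquad\|w_{N+1}-w_N\|_\infty\le C\varepsilon\theta_0^N.\tag{3.8}$$

*Step 2: closing up.* For $j=N,N+1$, follow (3.6) from the graph of $w_j$ for one turn. The resulting parametrization in $x$ is $O(\eta)$-close in $C^1$ to the unperturbed one. It coincides with the unperturbed one for $\xi\notin D_1$ and has both ends in the section. Hence it covers the cut torus exactly once.

We thus obtain smooth solutions $w^{(j)}$ of $\mathcal H(w^{(j)})=0$ on the cut torus. They equal $w_j$ at the initial end and $w_{j-1}$ at the final end. By (3.8) and smooth dependence in (3.6),

$$|w^{(j)}|\le C\varepsilon,\qquad|\nabla w^{(j)}|\le C\eta,\qquad\Delta:=w^{(N+1)}-w^{(N)}=O(\varepsilon\theta_0^N).$$

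Put $\omega(t):=\int_0^t\varpi$ and $\tilde w:=w^{(N)}+\omega\Delta$. This function equals $w_N$ at both ends. It is therefore Lipschitz on $\mathcal U$, with compact support in $\Omega$ and $|\nabla\tilde w|\le C\eta$. With $z:=\rho\tilde w-\varepsilon\tilde h=O(\varepsilon)$, direct calculation gives

$$\mathcal H(\tilde w)=\Delta\,(X+zY)\cdot\nabla\omega-\omega(1-\omega)\,\rho\,\Delta\,Y\cdot\nabla\Delta=O(\varepsilon\theta_0^N).\tag{3.9}$$

*Step 3: distance to the exact solution.* Put $\tilde u:=u_0+\tilde w$ and $\tilde\sigma:=\gamma(q_0+z)$. For small $\eta$, the gradient $\nabla\tilde u$ stays in a compact subset of $\mathcal R$, and $\hat q(\nabla\tilde u)$ is close to $q_0+z$. By the definition of $a$,

$$\tau(q_0+z)\cdot\nabla\tilde u-\beta(q_0+z)=-az+(X+zY)\cdot\nabla\tilde w+O(\varepsilon^2)=\mathcal H(\tilde w)+O(\varepsilon^2).$$

Next, $\operatorname{div}\sigma_0=X\cdot\nabla q_0$ and $\operatorname{div}X=Y\cdot\nabla q_0$. Hence, by (3.4),

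$$\begin{aligned}\operatorname{div}\tilde\sigma&=(X+zY)\cdot\nabla(q_0+z)+O(\varepsilon^2)\\&=\operatorname{div}\sigma_0+z\operatorname{div}X+\tilde w\,X\cdot\nabla\rho-\varepsilon X\cdot\nabla\tilde h+a\rho z+\rho\,\mathcal H(\tilde w)+O(\varepsilon^2)\\&=2\alpha(\tilde u-g-\varepsilon h)+\rho\,\mathcal H(\tilde w)+O(\varepsilon^2).\end{aligned}$$

Combining (3.2), (3.5), (3.9) and Proposition 2.1(iii), we arrive at

$$\|u_\varepsilon-u_0-\tilde w\|_{L^2(\Omega)}\le C\varepsilon\theta_0^N.\tag{3.10}$$

This estimate needs no regularity of $u_\varepsilon$, and it does not require $\nabla u_\varepsilon$ to stay in $\mathcal R$.

### 3.5 Oscillations, proofs of the main results

*Proof of Theorem 3.2.* Part (i) was proved above. The first two terms in (ii) are bounded by Proposition 2.1(ii). By nondegeneracy of the minimizers and (1.1),

$$\varphi_1(s)+W^*(\sigma_0(x))-\sigma_0(x)\cdot s\ge c\operatorname{dist}(s,\operatorname{supp}\nu_{0,x})^2$$

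with $c>0$. By (2.1), the $\nu_{\varepsilon,x}$-integral of the left-hand side is $\mathcal D(\nabla u_\varepsilon(x),\sigma_0(x))$. This completes (ii). It also shows that

$$\nabla u_\varepsilon=\sum_i\lambda_{i,\varepsilon}\,s_i(q_0)+O(\varepsilon)\qquad\text{in }L^2 .$$

So the second assertion of (iii) follows from the first, which we now prove.

Fix a box $Q$ in the coordinates $(z_s,z_u,\xi'')$ of Lemma A.1, with closure in the interior of $U\times\{\chi=1\}$. For $\xi\in Q$, put $\xi_0:=\xi$ and $\xi_{i+1}:=G_{N-1-i}(\xi_i)$. We have $G_j=T+O(\varepsilon)$, $T(U)\subset\operatorname{int}U$, and $N\varepsilon\to0$. Thus all $\xi_i$ stay in $U\times\{\chi=1\}$ for small $\varepsilon$. There $\theta=\theta_0$, so (3.7) gives

$$w_N(\xi)=\varepsilon\sum_{i=0}^{N-1}\theta_0^i\,H(\xi_i)+O(\varepsilon^2).\tag{3.11}$$

Let $k\geq1$ be an integer to be fixed later, and let $j:=N-k$. Consider a segment $I\subset Q$ in the $z_u$-direction of length $8\pi\Lambda^{-j}$.

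We have $DG_{N-1-i}=DT+O(L_{N-i}+\varepsilon)$. By Lemma A.1(ii), for small $\eta$ the tangents of all images of $I$ remain in the cone where the norm equals $|\mathrm dz_u|$. At the $i$-th step, $|\mathrm dz_u|$ is multiplied by $\Lambda(1+O(L_{N-i}+\varepsilon))$. By (3.8), we can fix $\eta$ so small that the total factor after $i$ steps lies in $[\frac23\Lambda^i,\frac32\Lambda^i]$. Therefore, along $I$,

$$H(\xi_i)=\cos\vartheta_i\qquad\text{with}\qquad\tfrac12\Lambda^i\le|\vartheta_i'|\le2\Lambda^i .$$

We split the sum in (3.11) at $i=j$.

- The phase $\vartheta_j$ is monotone and covers at least two periods. Each of the sets $\{\cos\vartheta_j\ge\frac12\}$ and $\{\cos\vartheta_j\le-\frac12\}$ thus has length at least $|I|/12$. So the mean distance of $\cos\vartheta_j$ from any constant is at least $1/12$.
- The terms with $i<j$ vary on $I$ by at most $\sum_{i<j}16\pi\,\theta_0^i\Lambda^{i-j}\le16\pi\,\theta_0^j/(\mu-1)$ in total.
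- The terms with $i>j$ have total absolute value at most $\theta_0^{j+1}/(1-\theta_0)$.

By (A.3), it follows that

$$\inf_{c\in\mathbb R}\frac1{|I|}\int_I|w_N-c|\ge\frac{\varepsilon\theta_0^j}{24}-C\varepsilon^2 .$$

For $0\le t\le t_\circ$, let $x(t,\xi)$ be the characteristic (3.6) starting from $(\iota(\xi),w_N(\xi))$. This map is bi-Lipschitz on $[0,t_\circ]\times Q$, uniformly in $\varepsilon$. On its image, $\tilde h=\omega=0$. Hence

$$\tilde w(x(t,\xi))=B(t,\xi)\,w_N(\xi)+O(\varepsilon^2),\qquad B:=\exp\int_0^ta\rho\,\mathrm dt'\ge1 ,$$

where $B$ is smooth and independent of $\varepsilon$. For fixed $k$ and small $\varepsilon$, (3.5) yields

$$\inf_{c\in\mathbb R}\frac1{|I|}\int_I|\tilde w(x(t,\cdot))-c|\ge\frac{\varepsilon\theta_0^j}{24}-C\varepsilon^2-C\varepsilon\Lambda^{-j}\ge\frac{\varepsilon\theta_0^j}{30}.$$

Now cut the $z_u$-lines of $Q$ into disjoint segments $I$ that cover at least half of each line. On almost every segment, apply the one-dimensional Poincaré inequality to $(u_\varepsilon-u_0)(x(t,\cdot))$. Summing over the segments and integrating over the remaining variables, we get, with $c>0$ independent of $k$,

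$$c\,\varepsilon\theta_0^j\le C\Lambda^{-j}\|\nabla u_\varepsilon-\nabla u_0\|_{L^1}+C\|u_\varepsilon-u_0-\tilde w\|_{L^1}.$$

By (3.10), the last term is at most $C\theta_0^k\,\varepsilon\theta_0^j$. Fix $k$ with $C\theta_0^k\le c/2$. Then, for all small $\varepsilon$, (3.5) gives

$$\|\nabla u_\varepsilon-\nabla u_0\|_{L^1}\ge c'\varepsilon\mu^{N-k}\ge c'\eta\,\mu^{-k-1}>0.\qquad\square$$

*Proof of Corollary 3.3.* The gradients $\nabla u_\varepsilon$ are bounded in $L^p$ and converge weakly to $\nabla u_0$. By Theorem 3.2(iii), they have no $L^1$-convergent subsequence as $\varepsilon\searrow0$. This is the first assertion.

For the second, take a sequence $\varepsilon\searrow0$ and element-wise constant functions $f^\varepsilon$ on at most $K$ simplices, with $\|\nabla u_\varepsilon-f^\varepsilon\|_{L^1}\to b$. Let $P_R$ be the projection of $\mathbb R^n$ onto the ball of radius $R$. Along a subsequence, the vertices of the simplices and the values of $P_Rf^\varepsilon$ converge, so $P_Rf^\varepsilon\to f$ in $L^1$.

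Since $\|\nabla u_\varepsilon-P_R\nabla u_\varepsilon\|_{L^1}\le CR^{1-p}$, we have

$$\limsup\|\nabla u_\varepsilon-f\|_{L^1}\le b+CR^{1-p}.$$

By weak lower semicontinuity, $\|\nabla u_0-f\|_{L^1}$ obeys the same bound. Thus $c_0\le2b+2CR^{1-p}$, and we let $R\to\infty$. □

*Proof of Theorem 3.4.* For $n\ge4$, the map $T$ preserves the last coordinate of $\xi$. This coordinate therefore extends to a smooth function $P$ on $\mathcal U$ with $X\cdot\nabla P=0$.

Choose smooth functions $\phi_j:\mathbb R\to[0,1]$, $j\in\mathbb N$, with pairwise disjoint supports in $(-\frac12,\frac12)$, each equal to $1$ on some interval. Choose cut-offs $\chi_j$ as in Section 3.3 such that the corresponding perturbations $h_j$ are supported in $\{\phi_j(P)=1\}$. The sets $\Omega_j:=\{x\in\Omega:\ P(x)\in\operatorname{supp}\phi_j\}$ are disjoint.

Let $u_0+w_{j,\varepsilon}$ be the solution for $g+\varepsilon h_j$, and consider

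$$b^\pm:=u_0\pm\varepsilon\|h_j\|_\infty\,\phi_j(P).$$

Since $X\cdot\nabla P=0$, we have $\nabla b^\pm(x)\in F(q_0(x))$ for small $\varepsilon$. Hence $DW(\nabla b^\pm)=\sigma_0$, and Proposition 2.1(i) gives $b^-\le u_0+w_{j,\varepsilon}\le b^+$. In particular, $w_{j,\varepsilon}=0$ outside $\Omega_j$.

By the proof of Theorem 3.2, $c_j:=\liminf_{\varepsilon\searrow0}\|\nabla w_{j,\varepsilon}\|_{L^1(\Omega_j)}>0$. Choose integers $K_1<K_2<\dots$ such that $b_K\le c_{j+1}/3$ for $K\ge K_j$. The proof of Corollary 3.3 applies unchanged in $L^1(\Omega_j)$. So there is $\varepsilon_j>0$ with $\varepsilon_j\|h_j\|_{C^j}\le2^{-j}$ such that $\nabla(u_0+w_{j,\varepsilon_j})$ has $L^1(\Omega_j)$-distance at least $c_j/3$ from all element-wise constant functions on at most $K_j$ simplices.

Put

$$g^*:=g+\sum_j\varepsilon_jh_j\in C^\infty(\bar\Omega),\qquad u^*:=u_0+\sum_jw_{j,\varepsilon_j}.$$

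Since $|s|^p\le C(1+\mathcal D(s,\sigma_0(x)))$, Proposition 2.1(ii) gives $\|\nabla w_{j,\varepsilon_j}\|_{L^p}^p\le C(|\Omega_j|+4^{-j})$. As the supports are disjoint, the series converges in $W_0^{1,p}(\Omega)$ and the stress perturbations add. Thus $u^*$ satisfies the Euler–Lagrange equation for $g^*$. For $K_{j-1}\le K\le K_j$, we obtain $e_K(\nabla u^*)\ge c_j/3\ge b_K$. □

### 3.6 Remarks

**Remark 3.7.** In the schemes of [6, 13], the first moments are element-wise constant, whatever the number of atoms or the order of the moment relaxation. By Corollary 3.3, no fixed number of elements gives the accuracy $c_0/3$ for all data $g+\varepsilon h$, $0\le\varepsilon\le1$, although these form a compact set in $C^\infty$. This is compatible with weak* convergence, and also with strong convergence for each fixed datum. In the setting of Theorem 3.4, strong convergence for fixed data admits no general rate.

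**Remark 3.8.** Our $\Omega$ is a neighborhood of a solid torus. If $g$ is required to be smooth only near this torus and bounded elsewhere, the instability of the gradient occurs on any bounded Lipschitz domain. Indeed, the scaling $u_0\mapsto ru_0(\cdot/r)$, $\alpha\mapsto r^{-2}\alpha(\cdot/r)$, $h\mapsto rh(\cdot/r)$ and a translation place the construction inside it. We extend $u_0$ and $\alpha>0$ smoothly and put $g:=u_0-\operatorname{div}DW(\nabla u_0)/(2\alpha)$. The proof applies with $\tilde u=u_0$ and $\tilde\sigma=\sigma_0$ outside the torus.

**Remark 3.9.** The construction needs a return map in at least two dimensions and at least three coexisting phases. It says nothing about $n=2$ or about the double-well density. It also uses a variable weight $\alpha$. We do not know whether Theorem 3.4 holds for $n=3$.

## 4 ILLUSTRATIVE EXAMPLE

For $n\ge3$, write $s=(s_1,s_2,z)$ with $z\in\mathbb R^{n-2}$ and $s_1+\mathrm is_2=re^{\mathrm i\vartheta}$. Define the polynomials

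$$\begin{aligned}\bar\varphi(s)&:=r^6-12r^4+75r^2+44+(r^2-1)^2|z|^2+\sum_kz_k^2(z_k-1)^2(1+z_k^2)+\sum_{k<l}z_k^2z_l^2,\\ \psi(s)&:=2s_1s_2+\sum_{k=1}^{n-2}z_k\operatorname{Re}(s_1+\mathrm is_2)^{k+1}.\end{aligned}$$

If $n>6$, add $|s|^{2n}$ to $\psi$.

**Proposition 4.1.** *For all small $\delta>0$, the polynomial $\varphi_1:=\bar\varphi+\delta\psi$ satisfies* (1.1) *and has a twisted coexistence loop. So do all nearby polynomials of the same degree. For $3\le n\le6$, this degree is six.*

*Proof.* The leading form is positive definite, which gives (1.1). Let $\sigma=108(\cos t,\sin t,0)$. Then

$$r^6-12r^4+75r^2+44-\sigma\cdot s=(r-1)^2(r-2)^2(r^2+6r+11)+108\,r\big(1-\cos(\vartheta-t)\big).$$

Hence $\bar\varphi(s)-\sigma\cdot s\ge0$. Equality holds exactly when $\vartheta=t$ and $(r,z)$ is one of

$$(2,0),\quad(1,0),\quad(1,e_1),\ \dots,\ (1,e_{n-2}).$$

These $n$ minimizers are nondegenerate and affinely independent. Thus the circle of these stresses is a coexistence loop of $\bar\varphi$.

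By uniform coercivity and the implicit-function theorem, the loop persists for small $\delta$. Parametrized by the polar angle $t$, it has the form

$$\gamma=\big((108+\delta a_0)\cos t,\ (108+\delta a_0)\sin t,\ \delta a_1,\dots,\delta a_{n-2}\big)+O(\delta^2),\qquad W^*(\gamma)=\delta b+O(\delta^2).$$

Differentiating the $n$ minimal values in $\delta$ gives $b=a_0r+\sum_ka_kz_k-\psi$ at each unperturbed minimizer. The solution is

$$a_0=3\sin2t,\qquad b=2\sin2t,\qquad a_k=\cos(k+1)t\quad(k\ge1),$$

up to additive constants if $n>6$. The functions $1,\cos t,\sin t,\cos2t,\dots,\cos(n-1)t,\sin2t$ are linearly independent. Therefore the loop is twisted for small $\delta>0$. All these properties persist under small changes of the coefficients. □

## APPENDIX: A PLANAR ATTRACTOR WITH CONSTANT EXPANSION

We follow the classical construction of Smale [19] and Plykin [17], cf. [11, Sect. 17.2]. We need an exactly constant expansion rate and only weak contraction of area, so we give the details.

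**Lemma A.1.** *Let $C_0>0$. There are closed discs $D_1'\subset\operatorname{int}D'\subset\mathbb R^2$ and*

- *a diffeomorphism $T$ of $\mathbb R^2$, smoothly isotopic to the identity and equal to it outside $D_1'$,*
- *a compact set $U\subset D_1'$ with nonempty interior and $T(U)\subset\operatorname{int}U$,*
- *smooth functions $\theta>0$ and $H$ on $D'$, with $|H|\le1$ and $\operatorname{supp}H\subset D_1'$,*
- *a Lipschitz field of norms $\|\cdot\|$ on $D'$ and a number $\Lambda>1$,*

*such that, with $\theta_0:=\Lambda^{-1/4}$ and $\mu:=\Lambda^{3/4}$, the following holds.*

(i) *We have $\theta=\theta_0$ on $U$ and, for all $\xi\in D'$,*

$$\theta(\xi)\le\theta_0,\qquad\theta(\xi)\|DT(\xi)\|\le\mu,\tag{A.1}$$

$$\theta(T\xi)^{-1/2}\ge1+C_0/\det DT(\xi),\tag{A.2}$$

$$\frac{16\pi}{\mu-1}+\frac{\theta_0}{1-\theta_0}\le\frac1{24}.\tag{A.3}$$

(ii) *Near $U$ there are local coordinates $(z_s,z_u)$, determined up to sign and translation, in which the norm is $\max\{|\mathrm dz_s|,|\mathrm dz_u|\}$ and $T^*\mathrm dz_u=\pm\Lambda\,\mathrm dz_u$. The derivative $DT$ maps nonzero vectors of the cone $\mathcal C:=\{|\mathrm dz_s|\le|\mathrm dz_u|\}$ into its interior. Locally $H=\cos\vartheta$, where $\vartheta$ is smooth, determined up to sign and multiples of $2\pi$, and satisfies $\frac34|\mathrm dz_u|\le|\mathrm d\vartheta|\le\frac54|\mathrm dz_u|$ on $\mathcal C$.*

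*Proof.* The matrix $\left(\begin{smallmatrix}5&2\\2&1\end{smallmatrix}\right)$ acts on $\mathbb R^2/\mathbb Z^2$ and fixes the four half-periods. In orthonormal eigencoordinates it is $(x,y)\mapsto(x/\Lambda_0,\Lambda_0y)$, where $\Lambda_0=3+2\sqrt2$.

Choose a smooth nonincreasing function $\kappa(r)$, equal to $\Lambda_0^2$ near $0$ and to $1$ for $r\ge\frac18$, with $|r\kappa'|\le\kappa/10$. Around each half-period, precompose the linear map with $(x,y)\mapsto(x\kappa(r),y)$, where $r^2=x^2+y^2$. This is a diffeomorphism, because $0.9\kappa\le\partial_x(x\kappa)\le\kappa$. The resulting diffeomorphism $T_0$ of the torus is odd and is multiplication by $\Lambda_0$ near each half-period.

Hence $T_0$ descends to an orientation-preserving diffeomorphism of the sphere $(\mathbb R^2/\mathbb Z^2)/\pm$, whose smooth coordinate at a branch point is $(x+\mathrm iy)^2$. Removing one branch point, we regard $T_0$ as a diffeomorphism of $\mathbb R^2$.

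Choose $r_1$ with $\kappa(r_1)=2\Lambda_0$. For $i=1,2$, let $U_i\subset\mathbb R^2$ be the compact image of the points at distance at least $ir_1$ from all half-periods. On the discs $r\le r_1$, the map $T_0$ at least doubles the distance to the center. Therefore

$$T_0(U_1)\subset U_2\subset\operatorname{int}U_1.$$

On $U_1$, in the coordinates $(x,y)$ and up to sign, $DT_0$ is upper triangular. Its first diagonal entry lies in $[0.9/\Lambda_0,2]$ and its second equals $\Lambda_0$.

By the disc theorem [16], an orientation-preserving embedding of a closed disc into $\mathbb R^2$ extends to a compactly supported diffeomorphism isotopic to the identity. We modify $T_0$ accordingly outside a disc containing $U_1$ in its interior. Put $T:=T_0^l$ and $\Lambda:=\Lambda_0^l$ for a large integer $l$. Summing a geometric series, we find on $U_1$

$$DT=\pm\begin{pmatrix}d_1&d_2\\0&\Lambda\end{pmatrix},\qquad0.9^l/\Lambda\le d_1\le2^l,\qquad|d_2|\le K_0\Lambda,$$

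with $K_0\geq1$ independent of $l$. Since $2/\Lambda_0<1/2$, this matrix has norm $\Lambda$ with respect to $\max\{|\mathrm dx|/(2K_0),|\mathrm dy|\}$. It also maps the cone $|\mathrm dx|\le2K_0|\mathrm dy|$ strictly into itself.

Choose a nonzero integer vector whose eigencoordinates $(k_x,k_y)$ satisfy $|k_x|\le|k_y|/(8K_0)$. Let $\vartheta$ be $2\pi$ times its scalar product with the position on the torus, and put

$$z_u:=2\pi|k_y|\,y,\qquad z_s:=2\pi|k_y|\,x/(2K_0).$$

The function $\cos\vartheta$ is even, so it descends to the quotient. Let $H$ be its product with a cut-off that equals $1$ near $U_1$ and has compact support away from the branch points. Choose $D_1'$ to contain the supports of $H$ and $T_0$, and choose a larger disc $D'$. Extend the norm from a neighborhood of $U_1$ to $D'$ by a partition of unity. With $U:=T(U_2)$, we have $T(U)\subset\operatorname{int}U$, and (ii) holds.

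On $U_1$, the area form $|\mathrm dx\,\mathrm dy|$ is comparable to Lebesgue measure. So $\det DT\ge c\,0.9^l$ there, with $c>0$ independent of $l$. Since $0.9\,\Lambda_0^{1/8}>1$, we can fix $l$ so large that (A.3) holds and $\Lambda^{1/8}\ge1+C_0/\det DT$ on $U_1$.

Finally, $U\subset\operatorname{int}T(U_1)$. Choose a smooth $0<\theta\le\theta_0$ that equals $\theta_0$ on $U$ and equals a small constant outside $T(U_1)$. For $\xi\in U_1$, the bounds above give (A.1) and (A.2). For $\xi\notin U_1$, neither $\xi$ nor $T\xi$ lies in $T(U_1)$, so both inequalities hold once the constant is small enough. □

## References

[1] F.J. Almgren and E.H. Lieb (1989). Symmetric decreasing rearrangement is sometimes continuous. *J. Amer. Math. Soc.* **2**, 683–773.

[2] S. Bartels, C. Carstensen, P. Plecháč, and A. Prohl (2004). Convergence for stabilisation of degenerately convex minimisation problems. *Interfaces Free Bound.* **6**, 253–269.

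[3] W. Boiger and C. Carstensen (2010). On the strong convergence of gradients in stabilized degenerate convex minimization problems. *SIAM J. Numer. Anal.* **47**, 4569–4580.

[4] C. Carstensen and S. Müller (2002). Local stress regularity in scalar nonconvex variational problems. *SIAM J. Math. Anal.* **34**, 495–509.

[5] C. Carstensen and P. Plecháč (1997). Numerical solution of the scalar double-well problem allowing microstructure. *Math. Comp.* **66**, 997–1026.

[6] C. Carstensen and T. Roubíček (2000). Numerical approximation of Young measures in nonconvex variational problems. *Numer. Math.* **84**, 395–415.

[7] C. Carstensen and N.T. Tran (2020). Unstabilized hybrid high-order method for a class of degenerate convex minimization problems. arXiv:2011.15059.

[8] C. Carstensen and N.T. Tran (2026). Local discontinuous Galerkin FEM for convex minimization. arXiv:2604.08246.

[9] M.W. Hirsch, C.C. Pugh, and M. Shub (1977). *Invariant Manifolds.* Lecture Notes in Math. **583**, Springer, Berlin.

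[10] J.L. Kaplan, J. Mallet-Paret, and J.A. Yorke (1984). The Lyapunov dimension of a nowhere differentiable attracting torus. *Ergodic Theory Dynam. Systems* **4**, 261–281.

[11] A. Katok and B. Hasselblatt (1995). *Introduction to the Modern Theory of Dynamical Systems.* Cambridge Univ. Press, Cambridge.

[12] J.J. Kohn and L. Nirenberg (1967). Degenerate elliptic-parabolic equations of second order. *Comm. Pure Appl. Math.* **20**, 797–872.

[13] R. Meziat, T. Roubíček, and D. Patiño (2010). Coarse-convex-compactification approach to numerical solution of nonconvex variational problems. Preprint no. 2010-014, Mathematical Institute of the Charles University, Prague.

[14] C. Mooney (2020). Minimizers of convex functionals with small degeneracy set. *Calc. Var. Partial Differential Equations* **59**, Paper 74.

[15] R.A. Nicolaides and N.J. Walkington (1995). Strong convergence of numerical solutions to degenerate variational problems. *Math. Comp.* **64**, 117–127.

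[16] R.S. Palais (1960). Extending diffeomorphisms. *Proc. Amer. Math. Soc.* **11**, 274–277.

[17] R.V. Plykin (1974). Sources and sinks of A-diffeomorphisms of surfaces. *Math. USSR Sb.* **23**, 233–253.

[18] T. Roubíček (1997). *Relaxation in Optimization Theory and Variational Calculus.* W. de Gruyter, Berlin.

[19] S. Smale (1967). Differentiable dynamical systems. *Bull. Amer. Math. Soc.* **73**, 747–817.
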